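# On the Undecidability of Verifying Policy Types in Best-Response Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that does not know how others behave can maintain a posterior over hypothesised policies (or types) and play a best response to it. Albrecht and Ramamoorthy gave conditions under which such posteriors converge, and proposed to verify optimality of the types by model checking. We show that these two aims conflict. Take any posterior which is computed from each player's own record, is unchanged by steps in which that player's types act alike, and learns every mixture of two deterministic types. Then their bisimulation criterion and each of their four termination guarantees are undecidable. This holds in finite five-player games with memoryless types that are accurate to within any fixed $\epsilon>0$. A similar result covers a class of posteriors for pure type distributions, including the product posterior. In two-player games where the true type is among the hypotheses, it is even undecidable whether the agent solves its task with probability 0 or 1. Two types suffice for the sum and correlated posteriors, and three suffice for the product posterior without discounting.

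## 1 INTRODUCTION

Agents often have to work with partners whose behaviour they could not study or agree on in advance. A common approach is to give the agent a set of hypothesised policies, or *types*, for each partner. *Harsanyi-Bellman Ad Hoc Coordination* (HBA) [Albrecht and Ramamoorthy, 2013] computes a posterior over these types from the observed actions and plans a best response to it.

Albrecht and Ramamoorthy [2014] asked when the posterior learns the latent type distribution, and when the types are good enough for HBA to solve its task. For the second question, they compared HBA with an ideal agent that knows the true types. They formulated four termination guarantees, proved that a probabilistic bisimulation between the two agents implies the strongest one, and proposed to check this with efficient model checking algorithms.

Those algorithms need a finite state space, whereas HBA's posterior can take infinitely many values even in a finite game. One might hope to repair this with a finite abstraction, or with a better posterior that both converges and admits verification. This paper gives two limits on such improvements.

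Firstly, convergence itself is an obstacle. Suppose that the belief about a player depends only on that player's record, stays fixed in steps that reveal nothing, and learns mixtures of two deterministic types. Then all four guarantees and bisimilarity are undecidable, for five players and arbitrarily small inaccuracy in the types (Theorem 1). We assume no formula for the posterior, no rate of convergence, and not even computability. Theorem 2 gives the same conclusion, with six players, for rational-valued posteriors that ignore uninformative steps, learn a fixed type, and can be reversed by contrary evidence.

Secondly, for the three posteriors analysed by Albrecht and Ramamoorthy, it does not help to include the true type or to accept an approximate answer. Against a single partner who always plays the same action, no algorithm distinguishes certain success from certain failure. This holds with two types for the sum and correlated posteriors (Theorem 3). Without discounting, it holds with three types for the product posterior, although that posterior converges to the truth exponentially fast (Theorem 4).

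## 2 RELATED WORK

Probabilistic bisimulation is due to Larsen and Skou [1991] and can be checked in polynomial time on finite systems [Baier, 1996]. Its use for HBA also appears in [Albrecht et al., 2016]. Our results do not contradict the theorem that bisimilarity implies optimality. They concern whether either condition can be checked.

Planning in POMDPs is undecidable [Madani et al., 2003]. So are model checking of subjective probabilities [van der Meyden and Patra, 2015] and verification of belief programs [Liu and Lakemeyer, 2022], which are the closest results to ours. Andrade et al. [2022] show that replicator dynamics is Turing complete. Each of these works fixes the update rule, whereas Theorems 1 and 2 apply to every rule with the stated properties.

If the true type is fixed and is among the hypotheses, the agent faces a multi-environment MDP [Raskin and Sankur, 2014]. The *optimal* success probability in such a model can be approximated [Bordais and Raskin, 2026]. Theorems 3 and 4 show that HBA's success probability cannot.

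Several of our tools are borrowed. The prime encoding of counters is from Minsky [1967]. Storing a counter value $n$ as a real number of order $2^{-n}$ is standard for hybrid systems [Henzinger et al., 1998]. Evaluating polynomials by sampling is the idea behind Bernoulli factories [Keane and O'Brien, 1994]. Linear tests on counters that never decrease are a known source of undecidability (see [Ibarra et al., 2002]), and Lemma 4 is a variant adapted to our needs.

It is classical that consistent learning needs unbounded memory [Hellman and Cover, 1970]. In formal language theory, Zetzsche et al. [2017] extract counters from an arbitrary non-regular language. Our theorems are similar in spirit, but we know of no earlier result that derives undecidability from the convergence of a belief rule.

## 3 PRELIMINARIES

### 3.1 MODEL

**Definition 1.** A *stochastic Bayesian game* has states, an initial state, terminal states, and a transition function depending on the joint action. Each player $j$ other than HBA has a type space $\Theta_j$. At every step, the types are drawn afresh from a distribution $\Delta$, and each player acts according to its type. We call $\Delta$ *pure* if it is a point mass. HBA sees all states and actions, but in place of $\Theta_j$ and $\Delta$ it has *user-defined* type spaces $\Theta_j^*$.

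**Assumption 1.** All sets are finite and all probabilities defining the game are rational. Types are *memoryless*: type $\theta$ plays action $a$ in state $s$ with probability $\pi_j(s,a,\theta)$.

**Assumption 2.** There is one terminal state, $\mathsf{goal}$, which gives HBA a single payoff of 1. All its other payoffs are 0. The discount factor $\gamma\in(0,1]$ is a fixed rational number.

Our games also have an absorbing non-terminal state, $\mathsf{trap}$. Unless stated otherwise, every type plays action 0 and transitions ignore the actions.

### 3.2 ALGORITHM

After a history $H^t$, HBA computes a posterior on each $\Theta_j^*$. The *product* and *sum* posteriors are proportional to the prior multiplied by, respectively,
$$\prod_{\tau<t}\pi_j(s^\tau,a_j^\tau,\theta)\qquad\text{and}\qquad\sum_{\tau<t}\pi_j(s^\tau,a_j^\tau,\theta).$$
In two-player games, the *correlated* posterior of Albrecht and Ramamoorthy [2014] equals the sum posterior.

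Let $p$ be the product of the current posteriors. HBA keeps $p$ fixed while it plans. Thus, if $T_p$ is the transition function obtained by drawing the other players' types from $p$, its expected payoffs satisfy $V_p(\mathsf{goal})=1$ and, in other states,
$$Q_p(s,a)=\gamma\sum_{s'}T_p(s,a,s')V_p(s'),\qquad V_p(s)=\max_aQ_p(s,a).$$
We take the least non-negative solution, which is the limit of the finite-horizon values. HBA plays uniformly over $\arg\max_aQ_p(s,a)$.

### 3.3 VERIFICATION PROBLEMS

The *user process* $Y$ is the game played by HBA as above. In the *ideal process* $X$, HBA instead knows all current and future types. Let $P_X(t)$ and $P_Y(t)$ be the probabilities of termination within $t$ steps. The guarantees of Albrecht and Ramamoorthy [2014], required for all probability thresholds and deadlines, are:

**Property 1.** $P_X(\infty)>0\Rightarrow P_Y(\infty)>0$.

**Property 2.** $P_X(\infty)=1\Rightarrow P_Y(\infty)=1$.

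**Property 3.** $P_Y(\infty)\ge P_X(\infty)$.

**Property 4 (optimality).** $P_Y(t)\ge P_X(t)$ for all $t$.

**Definition 2.** $X$ and $Y$ are *bisimilar* if some equivalence relation on states has $\{\mathsf{goal}\}$ as a class and satisfies the following. After any history of $X$ and any history of $Y$ that end in related states, the two processes enter each class with the same probability. The histories of a process are those to which it gives positive probability.

By induction on $t$, bisimilar processes have the same distribution over classes at time $t$. Hence they satisfy all four properties.

The *five verification problems* are to decide Properties 1 to 4 and bisimilarity. The posterior is fixed. The input is the whole game, including the true types and $\Delta$.

## 4 COMPUTING WITH BELIEFS

### 4.1 COUNTER MACHINES

It is undecidable whether a deterministic two-counter machine $M$ halts when started with empty counters [Minsky, 1967]. We encode counter values $(n_1,n_2)$ by $N=2^z3^{n_1}5^{n_2}$, starting from $N=2$. The zero tests of $M$ depend only on $N\bmod 15$. Each step multiplies $N$ by some
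$$r\in\{3,\ 5,\ 8/3,\ 8/5,\ 2\},$$
with an integer result. These factors represent the two increments, the two decrements, and no change.

### 4.2 TESTING THE POSTERIOR

We will store $N$ in HBA's beliefs and read it through HBA's actions. The difficulty is that HBA plans ahead, so it may prefer one branch of the computation to another. We remove this preference by making all branches equally valuable.

A *probe* is a state in which each user-defined type $\theta_k$ plays action $k$.

**Lemma 1.** Let $(f_c)_{c\in C}$ be finitely many rational polynomials in the posterior probabilities. One can compute rationals $\kappa>0$ and $v\in(0,1]$, and an acyclic subgame with entry states $g_{c,0},g_{c,1}$, such that for every $p$:

1. $V_p(g_{c,1})-V_p(g_{c,0})=\kappa f_c(p)$;
2. $G(p)=\max_bV_p(g_{c,b})$ is independent of $c$ and lies in $[v/4,3v/4]$.

If $\gamma=1$, then $v=1$.

*Proof.* Each posterior probability is a sum of probabilities of type profiles, and the profile probabilities sum to 1. We can therefore write all $f_c$ as homogeneous polynomials of a common degree $D$ in the profile probabilities. Equivalently, $f_c(p)=\mathbb E[F_c]$ for a rational-valued function $F_c$ of $D$ independent draws from $p$. Choose a rational $\eta>0$ with $\eta|F_c|\le1/4$ for all $c$.

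Let $h_{c,b}$ be a tree of $D$ successive probes. It is followed by a step to $\mathsf{goal}$ with probability $1/2+b\eta F_c$, evaluated on the revealed profiles, and to $\mathsf{trap}$ otherwise.

From $g_{c,b}$, draw $c'\in C$ uniformly. If $c'=c$, the next step leads to $h_{c,b}$. Otherwise, HBA chooses in that step between $h_{c',0}$ and $h_{c',1}$. With $v=\gamma^{D+3}$,
$$V_p(g_{c,b})=v\Big(\frac12+\frac{\eta}{|C|}\Big(bf_c(p)+\sum_{c'\ne c}\max\{0,f_{c'}(p)\}\Big)\Big).$$
Both claims follow, with $\kappa=v\eta/|C|$. ∎

Our games have *test states* $s_c$, in which HBA gives an *answer* $b\in\{0,1\}$. Some also offer an action $\mathsf{exit}$, whose expected payoff $W$ is independent of $c$.

**Lemma 2.** Fix $p$. Suppose that for all $c$ and $b$,
$$Q_p(s_c,b)=\mu_1V_p(g_{c,b})+\mu_2+\mu_3\sum_{c'}\nu_{c,b}(c')V_p(s_{c'}),\tag{1}$$
where each $\nu_{c,b}$ is a distribution, and $\mu_1>0$, $\mu_2\ge0$, $\mu_3\in[0,1)$ are independent of $c,b$. Put
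$$U=\frac{\mu_1G(p)+\mu_2}{1-\mu_3}.$$
If there is no exit, or if $W<U$, then HBA answers 1 when $f_c(p)>0$, answers 0 when $f_c(p)<0$, and randomises between the answers when $f_c(p)=0$. If $W>U$, then HBA exits.

*Proof.* Set $W=0$ if there is no exit. The equations for $(V_p(s_c))_c$ define a contraction in the maximum norm, so they have a unique solution. By Lemma 1, the constant $\max\{U,W\}$ is a solution. Hence
$$Q_p(s_c,1)-Q_p(s_c,0)=\mu_1\kappa f_c(p).$$
The better answer has value $(1-\mu_3)U+\mu_3\max\{U,W\}$. This exceeds $W$ if $W<U$, and is less than $W$ if $W>U$. ∎

## 5 CONVERGENT POSTERIORS

### 5.1 METHODOLOGY

Fix a rational $\epsilon\in(0,1)$. Besides HBA, the games in this section have two kinds of players, whose types are drawn independently.

Each *witness* $j$ has an exactly correct type space, $\Theta_j^*=\Theta_j=\{\theta_0,\theta_1\}$. In a state that is *revealing* for $j$, type $\theta_k$ plays 1 with probability $\alpha_k$ and 0 otherwise. All remaining states, apart from probes, are *silent* for $j$: both types play 0. Probes will never be visited in actual play.

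The *referee* always plays 0. Its only user-defined type plays 1 with probability $\epsilon$ in the forks defined below. This is the only inaccuracy, and we call such type spaces *$\epsilon$-accurate*.

**Definition 3.** The *record* of a witness is the word over $\{0,1,*\}$ listing its action at each revealing step and $*$ at each silent step. A posterior is *local* if $p_j=\Pr_j(\theta_1\mid H^t)$ equals $\varphi(u_j)$ for a fixed function $\varphi$ of $j$'s record $u_j$.

A *fork* lasts $m$ steps, where $\sigma=(1-\epsilon)^m\le1/2$, and has a *real* and an *imagined* branch. If the referee plays only 0, the real branch is taken. Otherwise, the real branch is taken with probability $(1/2-\sigma)/(1-\sigma)$. Thus HBA assigns probability $1/2$ to each branch, while actual play always takes the real one.

**Definition 4.** A *program* has a finite set $C$ of locations. Each location $c$ has a test polynomial $f_c$, by default the constant 1. For each answer $b$, it names at most one witness to observe and a rational distribution of the next location, which may depend on the observed action. The initial location $\mathsf{start}$ and a location $\mathsf{halt}$ both have the default test. The pairs $(\mathsf{start},0)$ and $(\mathsf{halt},1)$ are *marked*.

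A program defines a game that is played in rounds. A round at location $c$ proceeds as follows:

1. HBA gives an answer $b$ in state $s_c$.
2. A fork is played. Its imagined branch leads to $g_{c,b}$ and its real branch to stage 3.
3. One step is played which is revealing for the named witness only. The next location $c'$ is drawn.
4. A fair coin sends the game to a state $e_1$ or to stage 5.
5. A fork is played. Its real branch leads to $s_{c'}$ and its imagined branch to a state $e_2$. If $(c,b)$ is marked, these destinations are swapped.

Let $\Gamma^+$ be the game with $(e_1,e_2)=(\mathsf{trap},\mathsf{goal})$, and $\Gamma^-$ the game with $(e_1,e_2)=(\mathsf{goal},\mathsf{trap})$.

Marking does not affect HBA's expected payoffs, because it considers the two branches equally likely. Equation (1) therefore holds with $\mu_1=\gamma^{m+1}/2$ and $\mu_3=\gamma^{2m+3}/8$, where $\mu_2=\mu_3$ in $\Gamma^+$ and $\mu_2=\gamma^{m+3}/4$ in $\Gamma^-$. By Lemma 2, $Y$ answers according to the sign of $f_c(p)$.

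We say that the program *succeeds* if $Y$ reaches $\mathsf{halt}$ with positive probability. For a local posterior, this condition is the same in both games.

**Lemma 3.** Property 1 holds in $\Gamma^+$ if and only if the program succeeds. Each of Properties 2 to 4 and bisimilarity holds in $\Gamma^-$ if and only if the program does not succeed.

*Proof.* $Y$ uses a marked pair exactly when it reaches $\mathsf{halt}$.

In $\Gamma^+$, actual play can terminate only through a marked pair. Answering 0 at $\mathsf{start}$ gives the highest possible success probability, $1/2$, at the earliest possible time. Hence $P_X(\infty)>0$, while $P_Y(\infty)>0$ exactly when the program succeeds.

In $\Gamma^-$, each round terminates with probability $1/2$, whatever the witnesses' types. Failing that, an unmarked pair leads to another round and a marked pair to $\mathsf{trap}$. Every location has an unmarked answer, so $X$ uses only unmarked pairs and $P_X(\infty)=1$.

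If the program succeeds, then $P_Y(\infty)<1$ and all four conditions fail. Otherwise, $Y$ also uses only unmarked pairs. Relating the states at the same position within a round then gives a bisimulation. ∎

It remains to construct a program that succeeds exactly when $M$ halts. We use two counters, each operated in the following cycle: *clear* it, *increment* it some number $n$ of times, and *drain* it. Draining is a loop whose body, which acts on the other counter, runs $n$ times. An implementation may get stuck, but it must satisfy two conditions:

- **Soundness.** A drain never runs its body more than $n$ times and never finishes early.
- **Progress.** Every finite legal sequence of operations is completed with positive probability.

Two such counters suffice. First clear one and increment it twice. To multiply $N$ by $r=r_1/r_2$ in lowest terms, clear the unused counter and drain the one holding $N$, making $r_1$ increments after every $r_2$-th iteration. The location stores the state of $M$ and the number of increments modulo 15. Enter $\mathsf{halt}$ when $M$ halts. Soundness ensures that the program succeeds only if $M$ halts, and progress gives the converse.

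### 5.2 MIXED TYPE DISTRIBUTIONS

Let $(\alpha_0,\alpha_1)=(0,1)$, so that a revealing step shows the current type.

**Definition 5.** A local posterior is *steady* if $\varphi(u*)=\varphi(u)$ for every record $u$. It is *convergent* if, whenever the witness has type $\theta_1$ with probability $\delta\in(0,1)$, its value tends to $\delta$ in probability. This is required for every eventually periodic schedule of silent and revealing steps with infinitely many revealing steps.

**Example 1.** The frequency of 1 among the revealed actions is steady and convergent. This is the sum posterior with a uniform prior and with silent steps skipped. Other examples are the Bayesian estimate of $\delta$ under a Beta prior, and the frequency among the last $\lceil\sqrt n\rceil$ of $n$ revealed actions.

**Theorem 1.** For every local, steady and convergent posterior, all five verification problems are undecidable. This holds for any fixed $\gamma$ and $\epsilon$, in five-player games with $\epsilon$-accurate type spaces of size at most two.

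*Proof.* We use three witnesses, each with the uniform type distribution. Write $R_j=1/p_j$.

*Assignments.* We first implement an instruction $R_j\approx E$, where $E=100$, or $E=\rho R_k$ with $k\ne j$ and $p_k>0$. It is a single location with the respective test
$$p_j^2-(1-100p_j)^2\qquad\text{or}\qquad(p_jp_k)^2-(p_k-\rho p_j)^2.$$
On answer 0, observe $j$ and repeat. On answer 1, observe nobody and continue.

The test is non-negative exactly when $p_j>0$ and $|R_j-E|\le1$. By steadiness, a completed assignment therefore leaves $|R_j-E|\le1$ and changes no other belief.

If $E>2$, the assignment is completed with positive probability. To see this, let $u$ be the record of $j$ when it begins. Consider the schedule that follows $u$ and then repeats the pattern of a round in which $j$ is observed. Under $\delta=1/E$, the prefix $u$ has positive probability, so $\varphi$ tends to $\delta$ in probability even conditionally on $u$. Hence some finite sequence of further actions gives $|R_j-E|<1$ at the start of a round. With positive probability, the actual witness follows this sequence and the game survives the intervening coins. The assignment then ends, unless it has ended already.

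*Counters.* Witnesses 1 and 2 hold the counters. To clear counter $j$, execute $R_j\approx100$. To increment or decrement it, execute
$$R_3\approx R_j;\qquad R_j\approx\rho R_3,$$
with $\rho=2$ or $\rho=1/2$, respectively. The new value of $R_j$ differs from $\rho$ times the old one by at most $1+\rho\le3$.

Let $n$ denote the counter value. An operation that produces the value $n'$ changes $R_j/2^n$ by at most $3\cdot2^{-n'}$. Between two clears, the counter rises once and falls once. The total error is therefore bounded however large the counter becomes:
$$\left|\frac{R_j}{2^n}-100\right|\le1+3\sum_{n'\ge1}2^{-n'}+3\sum_{n'\ge0}2^{-n'}=10.$$
Thus $R_j\le110$ when $n=0$, and $R_j\ge180$ when $n\ge1$. The polynomial $150p_j-1$ is an exact zero test, and we drain by decrementing and running the body until it reports zero. This proves soundness.

The same bound shows that every target $E$ is finite and exceeds 2, which proves progress. Lemma 3 completes the reduction. ∎

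The games do not depend on $\varphi$. One reduction works for all of these posteriors at once.

### 5.3 PURE TYPE DISTRIBUTIONS

A posterior designed for fixed types need not take a dense set of values, so the previous proof does not apply. We instead store numbers in the time it takes to reverse a belief. Let $(\alpha_0,\alpha_1)=(1/3,2/3)$, and let every witness always have type $\theta_1$.

**Theorem 2.** Suppose that a local posterior satisfies:

(a) $\varphi$ is rational-valued and is unchanged by deleting all symbols $*$;

(b) $\varphi\to1$ in probability on the revealed actions of $\theta_1$;

(c) for every binary word $u$, there is $g\ge0$ with $\varphi(u0^g)\le1/2$.

Then all five verification problems are undecidable. This holds for any fixed $\gamma$ and $\epsilon$, in six-player games with a pure type distribution and $\epsilon$-accurate type spaces of size at most two.

*Proof.* By (a), we may treat records as binary words. Call $u$ *high* if $\varphi(u)>1/\sqrt2$, and *low* otherwise. The test $2p_j^2-1$ never vanishes, so it tells the program which case holds. Let $I(u)$ be the least $g\ge0$ such that $u0^g$ is low. It is finite by (c).

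We claim that for every $u$ and $n\ge1$, some extension $w$ of $u$ has $I(w)\ge n$. Suppose not, and let $Z_t$ be the first $t$ revealed actions of $\theta_1$. For each $t\ge|u|$, with probability at least $3^{-|u|-n}$, the word $Z_t$ begins with $u$ and is followed by $n$ zeros. One of $Z_t,\dots,Z_{t+n-1}$ is then low. By (b) and a union bound, the probability of this tends to zero, a contradiction.

To *append* a letter to a witness, observe it, and idle forever if it plays the other letter. Each counter uses two witnesses, a *leader* and a *follower*, whose words are equal before each clear.

- *Clear.* Repeatedly choose at random between appending 0 to both, appending 1 to both, and stopping. Call the resulting common word $w$.
- *Increment.* If the leader is high, append 0 to it. Otherwise, idle forever.
- *Drain.* While the leader is high, append 0 to both. Then, while the follower is high, append 0 to the follower and run the body.

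After $n$ completed increments, the words are $w0^n$ and $w$, and $I(w)\ge n$. The first drain loop ends with the words $w0^{I(w)}$ and $w0^{I(w)-n}$. The second therefore has exactly $n$ iterations and leaves the words equal. This proves soundness.

By the claim, each clear has a positive probability of producing a word $w$ with $I(w)$ large enough for the increments that follow. Every append is completed with positive probability, which proves progress. Lemma 3 now applies. ∎

The product posterior with a positive rational prior satisfies (a) to (c), since each 1 doubles the odds of $\theta_1$ and each 0 halves them.

Some assumption about learning is necessary. Suppose that $\Delta$ is pure and the posterior is computed by a finite automaton with rational outputs. Then $X$ and $Y$ are finite Markov chains, obtained by solving finitely many MDPs, so Properties 1 to 3 and bisimilarity are decidable. The frequency of 1 among the last ten revealed actions is such a posterior, and it satisfies (a) and (c).

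## 6 ACCURATE TYPE SPACES

The reductions above use a slightly inaccurate type, and their halting runs may be very unlikely. We now remove both features for specific posteriors. There is one other player. Its true type $\theta_0$ always plays 0 and belongs to the user-defined type space. The prior is uniform, and $p_k$ now denotes the posterior probability of $\theta_k$.

### 6.1 COUNTERS THAT NEVER DECREASE

Evidence against a false type can only accumulate in these games, so we need a different representation of $N$.

**Definition 6.** A *ratio program* has finitely many locations and two counters, initially $(x,y)=(1,2)$. In each round it tests the sign of an integer linear form in $x,y$. Depending on the location and the sign, it adds 1 to one counter and moves to a new location.

**Lemma 4.** From $M$ one can compute a ratio program that reaches a halting location exactly when $M$ halts. Until then, no tested form is zero, and $y\le x+1$ and $x\le10y$.

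*Proof.* Represent $N$ by $(x,y)=(2N-3,2N-2)$. The location stores $y\bmod30$, which determines $N\bmod15$. For a factor $r=r_1/r_2$ in lowest terms, let $o_r$ be the least odd integer greater than $-2r$. Since $r>3/2$, we have $o_r\le-3$. To multiply by $r$:

1. Repeat $x\leftarrow x+2$ until $r_2x-r_1y>0$.
2. Add the constant $-3-o_r$ to $x$.
3. Repeat $y\leftarrow y+2$ until $y-x>0$.

Step 1 ends at the least odd integer above $2rN-2r$, which is $2rN+o_r$. Step 2 gives $x=2rN-3$, and step 3 gives $y=2rN-2$.

At each of these tests, $x$ and $r_2$ are odd and $y$ is even, so the form is non-zero. Every test is followed by an increment. We can therefore split the procedure into rounds, using the form $x+y$ where no test is needed.

Throughout, $y\le x+1$. Also $x\le10N-3\le10(2N-2)\le10y$, because $N\ge2$. ∎

**Example 2.** To multiply $N=2$ by 3, the three steps take $(1,2)$ to $(7,2)$, $(9,2)$ and $(9,10)$. The last pair represents $N=6$.

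After halting, the program increments one designated counter forever, whatever the answers.

We turn each round into two steps of a game. In the test state $s_c$, HBA answers $b$ or exits. If it answers and the other player plays 0, the game enters a *counting state* for the counter selected by $(c,b)$, and then the next test state. Any other action of that player is a *deviation*. The effects of deviations and exits are specified below.

The game opens with three rounds in which transitions ignore all actions. They count $x$ once and $y$ twice.

### 6.2 SUM AND CORRELATED POSTERIORS

**Theorem 3.** For the sum and correlated posteriors and any fixed $\gamma$, all five verification problems are undecidable in two-player games with two deterministic user-defined types, one of which is the true type. Moreover, from $M$ one can compute such a game with $P_X(\infty)=1$ and
$$P_Y(\infty)=\begin{cases}1&\text{if $M$ halts,}\\0&\text{otherwise.}\end{cases}\tag{2}$$

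*Proof.* Let $\theta_1$ play 1 in test states and in counting states for $y$, and 0 in counting states for $x$. At the start of a round, the likelihood sums of $\theta_0$ and $\theta_1$ are $2(x+y)$ and $x$. Hence
$$p_1=\frac{x}{3x+2y}.$$
The pair $(x,y)$ is a positive multiple of $(p_1,\,p_0/2-p_1)$, so every test of the program is the sign of a linear polynomial $f_c(p)$. Apply Lemma 1 to these polynomials. By Lemma 4, $1/2\le x/y\le10$ before halting, and so $1/7\le p_1\le5/16$.

A deviation leads to $g_{c,b}$ with probability $\lambda$, and otherwise to $\mathsf{trap}$. Exiting leads through $K$ probes. It ends in $\mathsf{goal}$ if all of them show $\theta_k$, and otherwise in $\mathsf{trap}$. Thus $W=\gamma^{K+1}p_k^K$. We use two games, one for each $k$, and choose $K$ and $\lambda$ below.

*First game.* Take $k=0$, and increment $y$ after halting, so that $p_0\to1$. Put $(\beta,\beta')=(6/7,7/8)$. Equation (1) holds with
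$$(\mu_1,\mu_2,\mu_3)=(\gamma\lambda p_1,\ 0,\ \gamma^2p_0).$$

*Second game.* Take $k=1$, and increment $x$ after halting, so that $p_1\to1/3$. Put $(\beta,\beta')=(5/16,8/25)$. After the opening, each counting state continues with probability $1/2$, leads to $\mathsf{goal}$ with probability $\lambda/2$, and otherwise leads to $\mathsf{trap}$. Equation (1) holds with
$$(\mu_1,\mu_2,\mu_3)=(\gamma\lambda p_1,\ \gamma^2\lambda p_0/2,\ \gamma^2p_0/2).$$

In both games, $p_k\le\beta$ before halting, and $p_k\ge\beta'$ after sufficiently many further rounds. We always have $\mu_1+\mu_2\le\lambda(1-\mu_3)$, so $U\le\lambda$. Before halting, we also have $U\ge\mu_1G(p)\ge\lambda\gamma v/28$.

Choose $K$ with $(\beta/\beta')^K<\gamma v/56$, and set $\lambda=\gamma^{K+1}(\beta')^K/2$. Before halting,
$$W\le2\lambda(\beta/\beta')^K<\lambda\gamma v/28\le U,$$
so HBA executes the program by Lemma 2. Once $p_k\ge\beta'$, we have $W\ge2\lambda>U$, so HBA exits.

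In the first game, exiting is the only way to terminate in actual play, and it always succeeds. This gives (2). Exiting is always optimal in $X$, which therefore exits with probability at least $1/3$ per round. Hence $P_X(\infty)=1$, and each of Properties 1 to 3 holds exactly when $M$ halts.

In the second game, exiting always fails in actual play. Thus $X$ never exits, and $P_X(\infty)=\lambda$. If $M$ does not halt, $Y$ never exits either. We obtain a bisimulation by placing the test states after the opening in one class and the counting states after the opening in another. If $M$ halts, $Y$ exits with positive probability, so $P_Y(\infty)<\lambda$. Hence Property 4 and bisimilarity each hold exactly when $M$ does not halt. ∎

Two types are the minimum, since $X=Y$ if the true type is the only hypothesis.

Albrecht and Ramamoorthy [2014] call a type space *critical* if $Y$ can enter, and then never leave, a set of non-terminal states in which some action always has positive expected payoff in both processes. Their sufficient conditions for Properties 1 to 3 assume that this does not happen. That assumption is also undecidable. In the first game, the test and counting states form such a set if $M$ does not halt. If $M$ halts, then $Y$ terminates and there is no such set.

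### 6.3 PRODUCT POSTERIOR

In the next construction, the product posterior quickly concentrates on the truth. The computation takes place in the vanishing probabilities of the false types.

**Theorem 4.** Let $\gamma=1$ and let HBA use the product posterior. From $M$ one can compute a two-player game with three user-defined types, including the true type, such that $P_X(\infty)=1$ and (2) holds. After $n$ complete rounds, the true type has posterior probability at least $1-2^{1-n}$.

*Proof.* In test states, both $\theta_1$ and $\theta_2$ choose uniformly between 0 and 1. In counting states for $x$, only $\theta_1$ does so, and in counting states for $y$, only $\theta_2$ does so. At the start of a round,
$$q_1=p_1/p_0=2^{-(2x+y)},\qquad q_2=p_2/p_0=2^{-(x+2y)}.$$
Since $n=x+y$ and $1-p_0\le q_1+q_2$, the convergence bound follows.

For integers $i,j$,
$$q_1^{2i-j}q_2^{2j-i}=2^{-3(ix+jy)}.$$
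Thus $1-q_1^{2i-j}q_2^{2j-i}$ has the sign of $ix+jy$. Multiplying by a monomial in the positive numbers $p_0,p_1,p_2$ makes it a polynomial with the same sign. Apply Lemma 1 to the polynomials obtained from the program's tests.

A deviation leads to a probe. If the probe shows $\theta_1$, the game moves to $g_{c,b}$ with probability $1/2$. In all other cases it moves to $\mathsf{goal}$. With $d=(p_1+p_2)/2$, equation (1) holds for
$$(\mu_1,\mu_2,\mu_3)=\big(dp_1/2,\ d(1-p_1/2),\ 1-d\big).$$
Consequently,
$$1-U=p_1(1-G(p))/2\in[p_1/8,\ 3p_1/8].$$

Exiting leads to a probe which moves to $\mathsf{trap}$ if it shows $\theta_2$, and otherwise to $\mathsf{goal}$. Hence $1-W=p_2$.

Before halting, $p_1/p_2=2^{y-x}\le2$. Therefore $1-U\le3p_2/4<1-W$, and HBA executes the program. After halting, let the program increment $y$. Then $p_1/p_2$ eventually exceeds 8, so $W>U$ and HBA exits.

In actual play, exiting always succeeds and is the only way to terminate. The claims follow as for the first game of Theorem 3. ∎

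In the settings of Theorems 3 and 4, no algorithm can approximate $P_Y(\infty)$ with error below $1/2$. Nor is there a computable bound on HBA's expected termination time in the games where this time is finite. Given such a bound $t$, we could decide whether $M$ halts by checking whether $P_Y(t)>0$.

## 7 CONCLUSION

This paper asked how far the model checking approach to policy types can be extended. For local and steady posteriors, learning mixed type distributions already rules out a general decision procedure, even with memoryless and almost exact types. Theorem 2 gives a corresponding limit for pure type distributions. For the sum and correlated posteriors, and for the product posterior without discounting, even approximate verification is impossible when the true type is among the hypotheses. In these settings, a verification method must be incomplete or must restrict the games further.

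Several questions remain open. Theorems 1 and 2 concern exact verification, and we do not know whether some posterior in these classes allows the success probability to be approximated. We also do not know the least number of players for which they hold, or how far steadiness can be weakened. Finally, our results leave open the case of two players with two types and the product posterior.
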